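\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gw}{\omega}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\yref}{y_{\mathit{ref}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step $\bm{#1}^\circ$:}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Span}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Robust Output Regulation of Well-Posed Linear Systems: Solvability, Decay Rates and Settling Times}
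\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-8ex}

\begin{abstract}
We characterize the solvability of the robust output regulation problem with exponential closed-loop stability. The plant is a well-posed linear system with a Banach state space and Hilbert input and output spaces, and the exosystem is given by a polynomially bounded group. A prescribed decay rate can be achieved if and only if (i) the plant is stabilizable and detectable at this rate in an open-loop sense, (ii) the exosystem has complete generalized eigenvectors and frequencies of bounded density, and (iii) a uniform nonresonance condition holds. The controller we construct is an infinite-dimensional regular linear system. If the plant is also null controllable and final state observable, the regulation error of the nominal plant can be made to vanish after any time greater than the sum of the control time of the plant and the observation times of the plant and the exosystem. We apply the results to an unstable wave equation, and use a delay system to show that the bound on the settling time cannot be improved in general.
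\end{abstract}

\section{Introduction}

This paper asks exactly when, and how fast, the output of a linear infinite-dimensional system
\begin{subequations}\label{eq:plant}
\begin{align}
\dot x(t)&=Ax(t)+Bu(t)+w(t),\qquad x(0)=x_0\in X,\\
y(t)&=Cx(t)+Du(t)
\end{align}
\end{subequations}
can be regulated robustly. The disturbance and the reference signal come from an \emph{exosystem}
\begin{equation}\label{eq:exo}
\dot v(t)=Sv(t),\quad v(0)=v_0\in W,\qquad w(t)=Ev(t),\qquad \yref(t)=-Fv(t).
\end{equation}
We look for a time-invariant controller
\begin{equation}\label{eq:contr}
\dot z(t)=\mc G_1z(t)+\mc G_2e(t),\quad z(0)=z_0\in Z,\qquad u(t)=K_\Lambda z(t)
\end{equation}
that makes the closed loop exponentially stable and drives the \emph{regulation error} $e=y-\yref$ to zero. The error must also converge under all perturbations of the plant that preserve stability. In finite dimensions the answer goes back to Francis and Wonham~\cite{FW} and Davison~\cite{Dav}: the plant has to be stabilizable and detectable, and it must have no transmission zeros in the spectrum of $S$.

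Our starting point is the work of Paunonen~\cite{Pau16}, who used the internal model principle of~\cite{PP14} to construct robust controllers for regular linear systems and finite-dimensional exosystems. For unstable plants these constructions require a regular stabilizing state feedback, a bounded stabilizing output injection, and $\sigma(S)\subset\rho(A)$. In addition, the output space must be finite-dimensional unless $S$ is diagonal. The closest later result is~\cite{Pau17}. It allows $\sigma(S)\cap\sigma(A)\neq\emptyset$ and an unbounded output injection, provided that the feedback, the injection and the plant together form a regular system. It also covers infinite diagonal exosystems with uniformly separated frequencies, for which it yields strong stability and nonuniform decay rates. Other designs are available for stable well-posed systems~\cite{RW03}, parabolic systems~\cite{PPh20} and passive systems~\cite{Pau19,LZW}. Exponential convergence with infinitely many frequencies is known for special plants, such as the passive systems of~\cite{Pau19} and those treated in repetitive control~\cite{Hara}. Infinite-dimensional exosystems are studied in the frequency domain in~\cite{LP15}. Regulation in finite time was achieved by Deutscher~\cite{Deu} for $2\times2$ hyperbolic systems with finite-dimensional exosystems.

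As our first main result we replace the sufficient conditions of~\cite{Pau16} by conditions that are both necessary and sufficient. The plant is any well-posed system on a Banach space with Hilbert input and output spaces, and $S$ generates a polynomially bounded group on a Banach space. Theorem~\ref{thm:rate} characterizes solvability with a given decay rate by two open-loop inequalities for the plant, a spectral condition on $S$, and uniform nonresonance. No stabilizing feedback or injection operator is assumed to exist. Jordan blocks, infinite-dimensional output spaces and infinitely many frequencies without a uniform gap may all occur at once. Only the two inequalities for the plant involve the rate. Thus, whenever robust regulation is possible, it is possible at every rate at which the plant can be stabilized by a well-posed controller.

The second main result, Theorem~\ref{thm:time}, characterizes the cases where the nominal closed loop can in addition be made nilpotent. The two inequalities are then replaced by null controllability and final state observability. The error of the nominal plant can be made to vanish after any time
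\[
\tau>\tau_c+\tau_o+\tau_S,
\]
where $\tau_c$ and $\tau_o$ are the control and observation times of the plant, and $\tau_S$ is an observation time of the exosystem, equal to zero if $\dim W<\infty$. An example shows that this sum cannot be lowered in general.

Both results come from one construction. We build a causal projection whose kernel consists of input-output signals of the plant, and take its range as the set of signals of the controller. Several of the underlying ideas are known. The open-loop inequalities are of the type studied in~\cite{TWX,EGST}. They are finite-horizon versions of optimizability and estimatability, which Weiss and Rebarber~\cite{WR00} proved necessary for stabilization on Hilbert spaces. For the converse on Hilbert spaces, with controllers that may have an internal loop, see Mikkola~\cite{Mik}. Feedback loops are described by parallel projections in~\cite{DGS}, and the use of past signals as a state is standard in realization theory~\cite{Sal}. Our formula for the projection was found by averaging a periodic design over its phase, in the spirit of~\cite{SD}. The internal model is inserted by a correction of Youla type, using moment and interpolation arguments familiar from nonharmonic Fourier series~\cite{KL}.

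The controllers belong to the class used in~\cite{Pau17}: they are regular, and $\mc G_2$ may be unbounded. Remark~\ref{rem:bounded} shows that the bounded $\mc G_2$ of~\cite{Pau16} does not suffice at this level of generality. Our controllers are infinite-dimensional, and we do not address the minimal and reduced order designs of~\cite{Pau16}.

Section~\ref{sec:setting} describes the systems under consideration. In Section~\ref{sec:RORP} we state the main results and prove their necessity parts. The controllers are constructed in Sections~\ref{sec:rate} and~\ref{sec:time}, and the examples are in Section~\ref{sec:ex}. Three auxiliary lemmas are proved in the Appendix.

\section{The Plant, the Exosystem and the Class of Controllers}
\label{sec:setting}

All spaces are complex, $\Lin(X,Y)$ is the space of bounded operators, and $M$ is a constant that may change from line to line. For an interval $I$ we let $L^2_\gamma(I;X)$ be the space with norm $\norm{e^{\gamma\cdot}f}_{L^2(I;X)}$. Functions on intervals are extended by zero. We write $\sigma_tf=f(\cdot-t)$, and the \emph{history} $f_{[t]}$ is the restriction of $f(t+\cdot)$ to $(-\infty,0)$. The Laplace transform $\hat f(s)=\int e^{-st}f(t)\,dt$ of $f\in L^2_\gamma(a,\infty;X)$, $a\in\R$, is analytic for $\re s>-\gamma$.

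The plant is an $L^2$-well-posed linear system~\cite{Sta} on a Banach space $X$, and $U$ and $Y\neq\{0\}$ are Hilbert spaces. For $w=0$ the equations~\eqref{eq:plant} stand for
\begin{equation}\label{eq:wp}
x(t)=T(t)x_0+\Phi_tu,\qquad y=\Psi x_0+\F u .
\end{equation}
Here $T(t)$ is the semigroup generated by $A$, $\Phi_t\in\Lin(L^2(0,t;U),X)$, the maps $\Psi$ and $\F$ are continuous into $L^2_{\rm loc}([0,\infty);Y)$, and $\F$ is causal and shift-invariant. The transfer function is denoted by $P$. We do not assume regularity.

Let $V=Y\times U$, with coordinate projections $\pi_Y$ and $\pi_U$. A \emph{trajectory} on an interval is a pair $(x,\xi)$, $\xi=(y,u)$, that satisfies the shifted form of~\eqref{eq:wp} from each initial time in the interval. We call $\xi$ its \emph{signal}. A trajectory on $\R$ \emph{starts from rest} if it vanishes near $-\infty$. A function $\xi=(y,u)\in L^2_{\rm loc}(\R;V)$ that vanishes near $-\infty$ is the signal of such a trajectory precisely when
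\[
\Theta\xi:=y-\F u=0 .
\]

The operator $S$ generates a strongly continuous group $T_S(t)$ on a Banach space $W$, and $\norm{T_S(t)}$ grows at most polynomially as $\abs t\to\infty$. Moreover, $E\in\Lin(W,X)$ and $F\in\Lin(W,Y)$. Let $\Omega$ be the set of $\gw\in\R$ for which $i\gw$ is an eigenvalue of $S$, and let $n(\gw)$ be the supremum of the lengths of the Jordan chains at $i\gw$. We define
\[
\mc E=\Span\{\,t^le^{i\gw t}\mid \gw\in\Omega,\ 0\le l<n(\gw)\,\}.
\]
For vector-valued $g_1,g_2\in L^2_\gamma(a,\infty)$ with $\gamma>0$ we write $g_1\sim g_2$ if $\int(g_1-g_2)\overline f\,dt=0$ for all $f\in\mc E$. Equivalently, $\hat g_1-\hat g_2$ vanishes to order at least $n(\gw)$ at each $i\gw\in i\Omega$.

A \emph{controller} is a well-posed system on a Banach space $Z$ with input $e$ and output $u$. We denote its input-output map by $\F_c$ and its transfer function by $P_c$. We use the following standard facts~\cite[Ch.~2, 4, 5 and 7]{Sta}, \cite{Wei}.
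\begin{itemize}
\item If the growth bound of a well-posed system is less than $-\gamma$, where $\gamma\in\R$, then its output map is bounded into $L^2_\gamma(0,\infty)$, its input-output map extends boundedly to $L^2_\gamma(\R)$, and its transfer function is bounded and analytic for $\re s>-\gamma$.
\item If $P_c(s)\to0$ as $s\to+\infty$, then the controller is regular and has the form~\eqref{eq:contr}, where $\mc G_2$ and $K$ are admissible and $K_\Lambda$ is the $\Lambda$-extension of $K$.
\item Suppose $I-\F\F_c$ has a causal inverse that is bounded on each $L^2(0,t;Y)$. Then the plant and the controller form a well-posed system on $X_e=X\times Z$ with input $v$ and output $(e,u)$. This remains true with further inputs added to $e$ and $u$.
\end{itemize}
In the last case we say that the closed loop is well-posed. Its semigroup is denoted by $T_e(t)$, and $\Psi_e$ maps its initial state $x_{e0}$ to the error $e$ obtained with $v=0$.

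\section{The Robust Output Regulation Problem and Its Solvability}
\label{sec:RORP}

The class $\mc O$ of perturbations consists of all well-posed plants with the spaces $U$, $X$ and $Y$, together with all bounded operators $\tilde E$ and $\tilde F$. For $\alpha=0$ the following is the problem of~\cite{Pau16}, posed for this larger class.

\medskip\noindent\textbf{The Robust Output Regulation Problem with Rate $\bm{\alpha\geq0}$.}
Find a controller with the following properties.
\begin{itemize}
\item[(a)] The closed loop is well-posed and the growth bound of $T_e(t)$ is less than $-\alpha$.
\item[(b)] There is $\alpha'>\alpha$ such that $e\in L^2_{\alpha'}(0,\infty;Y)$ for all $x_{e0}$ and $v_0$.
\item[(c)] For each perturbation in $\mc O$ that leaves the closed loop well-posed and exponentially stable, there is $\tilde\alpha>0$ such that $e\in L^2_{\tilde\alpha}(0,\infty;Y)$ for all $x_{e0}$ and $v_0$.
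\end{itemize}

Solvability is governed by four conditions.
\begin{itemize}
\item[(C1)] There are $\tau,M>0$ and $0\le\kappa<e^{-\alpha\tau}$ such that for each $x_0\in X$ some input with $\norm u_{L^2(0,\tau)}\le M\norm{x_0}$ gives $\norm{T(\tau)x_0+\Phi_\tau u}\le\kappa\norm{x_0}$.
\item[(C2)] There are $\tau,M>0$ and $0\le\kappa<e^{-\alpha\tau}$ such that
\[
\norm{T(\tau)x_0}\le M\norm{\Psi x_0}_{L^2(0,\tau)}+\kappa\norm{x_0},\qquad x_0\in X.
\]
\item[(C3)] The generalized eigenvectors of $S$ span a dense subspace of $W$, and
\[
\sup_{a\in\R}\ \sum_{\gw\in\Omega\cap[a,a+1]}n(\gw)<\infty .
\]
\item[(C4)] There is $M>0$ such that for all $\gw\in\Omega$ and $y\in Y$ there are $x\in X$ and $u\in U$ with $\norm u\le M\norm y$ for which $t\mapsto e^{i\gw t}(x,(y,u))$ is a trajectory.
\end{itemize}
If $i\Omega\subset\rho(A)$, then (C4) says that the operators $P(i\gw)$, $\gw\in\Omega$, are surjective and have uniformly bounded pseudoinverses. Condition (C3) always holds if $\dim W<\infty$.

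\begin{theorem}\label{thm:rate}
The robust output regulation problem with rate $\alpha\ge0$ has a solution if and only if \textup{(C1)--(C4)} hold. In this case it is solved by a regular controller of the form~\eqref{eq:contr} on a Hilbert space.
\end{theorem}

The standing assumptions of~\cite{Pau16} imply (C1)--(C4) with $\alpha=0$. Indeed, the stabilizing state feedback supplies the inputs in (C1), and the variation of constants formula for the stabilizing output injection gives (C2). The exosystem there is finite-dimensional, and each $P(i\gw)$, $\gw\in\Omega$, is surjective.

\begin{definition}
A solution of the robust output regulation problem has \emph{settling time} $\tau>0$ if, for the nominal plant, $T_e(t)=0$ for some $t$, and $e=0$ almost everywhere on $(\tau,\infty)$ for all $E$, $F$, $x_{e0}$ and $v_0$.
\end{definition}

With $\inf\emptyset=\infty$, the times of null controllability, of final state observability and of the exosystem are
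\begin{align*}
\tau_c&=\inf\{\tau>0\mid \operatorname{ran}T(\tau)\subset\operatorname{ran}\Phi_\tau\},\\
\tau_o&=\inf\{\tau>0\mid \exists M\ \forall x_0\in X:\ \norm{T(\tau)x_0}\le M\norm{\Psi x_0}_{L^2(0,\tau)}\},\\
\tau_S&=\inf\{\tau>0\mid \exists M\ \forall f\in\mc E:\ \norm f_{L^2(0,\tau+1)}\le M\norm f_{L^2(0,\tau)}\}.
\end{align*}
If $\dim W<\infty$, then $\mc E$ is a finite-dimensional space of analytic functions and $\tau_S=0$. If $T_S(t)$ has period $p$, then $\tau_S\le p$.

\begin{theorem}\label{thm:time}
The robust output regulation problem has a solution with a finite settling time if and only if $\tau_c<\infty$, $\tau_o<\infty$, and \textup{(C3)} and \textup{(C4)} hold. In this case $\tau_S<\infty$, and every $\tau>\tau_c+\tau_o+\tau_S$ is a settling time for some regular controller of the form~\eqref{eq:contr} on a Hilbert space. No solution has a settling time less than $\tau_S$.
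\end{theorem}

We first describe the steady state of the closed loop. The next lemma is a time-domain form of the usual argument based on a Sylvester equation~\cite{PP14}, and it applies to perturbed plants as well.

\begin{lemma}\label{lem:steady}
Let the closed loop be well-posed and exponentially stable. There are $\Sigma\in\Lin(W,X_e)$ and a continuous linear map $\Xi:W\to L^2_{\rm loc}(\R;V)$ such that the input $T_S(t)v_0$, the state $\Sigma T_S(t)v_0$ and the output $\Xi v_0$ solve the closed-loop equations on $\R$. Moreover, $\Xi T_S(t)=\sigma_{-t}\Xi$, and for all initial states
\begin{equation}\label{eq:error}
e=\pi_Y\Xi v_0+\Psi_e(x_{e0}-\Sigma v_0)\quad\text{on }(0,\infty).
\end{equation}
All these errors belong to $L^2_{\alpha'}(0,\infty;Y)$ for one $\alpha'>0$ if and only if $\pi_Y\Xi=0$.
\end{lemma}

\begin{proof}
Start the closed loop from the zero state at time $b$, with input $T_S(\cdot)v_0$. Since $T_e(t)$ decays exponentially and the input grows polynomially, the states converge locally uniformly as $b\to-\infty$, and the outputs converge in $L^2_{\rm loc}$. The convergence is uniform for $\norm{v_0}\le1$. The limits define $\Sigma$ and $\Xi$, and time invariance and linearity give the stated identities.

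If $\pi_Y\Xi=0$, then~\eqref{eq:error} gives the required decay. Conversely, take $x_{e0}=\Sigma v_0$. The closed graph theorem yields $\norm{\pi_Y\Xi v_0}_{L^2_{\alpha'}(0,\infty)}\le M\norm{v_0}$. For a bounded interval $I$ and $t\to\infty$ we obtain
\[
\norm{\pi_Y\Xi v_0}_{L^2(I)}=\norm{\pi_Y\Xi T_S(-t)v_0}_{L^2(I+t)}\le Me^{-\alpha't}\norm{T_S(-t)v_0}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of necessity in Theorems~\ref{thm:rate} and~\ref{thm:time}]
Suppose a controller solves the problem with rate $\alpha$. Choose $\tau$ with $\norm{T_e(\tau)}<e^{-\alpha\tau}$. For $z_0=0$ and $v_0=0$ the input of the plant is $u=\F_c(I-\F\F_c)^{-1}\Psi x_0$. Hence
\[
\norm u_{L^2(0,\tau)}\le M\norm{\Psi x_0}_{L^2(0,\tau)},\qquad
\norm{T(\tau)x_0+\Phi_\tau u}\le\norm{T_e(\tau)}\norm{x_0}.
\]
This gives (C1) and (C2). If $T_e(\tau)=0$, it gives $\tau_c,\tau_o\le\tau$.

We turn to (C3). Put $e=y+r$ with an external input $r$, and let $G$ and $G_u$ be the closed-loop transfer functions from $r$ to $e$ and to $u$. For some $\eps>0$ both are bounded and analytic on $\re s>-\eps$, and the input-output map $\mathbb G:r\mapsto e$ is bounded on $L^2_{\eps}(\R;Y)$ and $L^2_{-\eps}(\R;Y)$. All derivatives of $G(i\cdot)$ are bounded by Cauchy's estimates. By truncation, $\mathbb G$ therefore acts on polynomially bounded functions on $\R$ as the Fourier multiplier $G(i\cdot)$, in the sense of tempered distributions. Apply (c) and Lemma~\ref{lem:steady} to the nominal plant with $\tilde E=0$ and $\tilde F=\phi(\cdot)y$. We obtain
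\begin{equation}\label{eq:annih}
\mathbb G(gy)=0\quad\text{for } g(t)=\phi(T_S(t)v_0),\quad \phi\in W^*,\ v_0\in W,\ y\in Y.
\end{equation}
Jordan chains belonging to distinct eigenvalues are jointly linearly independent. By the Hahn--Banach theorem, every $g\in\mc E$ thus has the form in~\eqref{eq:annih}. Since $\mathbb G(t^le^{i\gw t}y)=\partial_s^l(e^{st}G(s)y)|_{s=i\gw}$, the function $G$ vanishes to order at least $n(\gw)$ at each $i\gw\in i\Omega$.

For a large $b>0$ the inverses $G(s)^{-1}=I-P(s)P_c(s)$ are uniformly bounded on $\re s=b$. So there is $c>0$ such that for each $a\in\R$ we can find unit vectors $y,y'$ for which $G_0=\langle G(\cdot)y,y'\rangle$ satisfies $\abs{G_0(b+ia)}\ge c$. Suppose $G_0$ has at least $m$ zeros in $i[a,a+1]$, counted with multiplicity. Division by the Blaschke factors $(s-i\gw)/(s-i\gw+2\eps)$ does not increase the supremum over $\re s>-\eps$. Therefore
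\[
c\le\Bigl(\frac{b^2+1}{(b+2\eps)^2+1}\Bigr)^{m/2}\sup_{\re s>-\eps}\norm{G(s)} .
\]
This bounds $m$ independently of $a$ and proves the second part of (C3).

For the first part, fix one such $G_0\not\equiv0$. Let $\psi$ be a Schwartz function with $\int\psi=1$ whose Fourier transform is supported in $(-a,a)$ for some $a>0$. Let $q$ be the monic polynomial whose zeros are those of $G_0$ in $i[-a,a]$, with multiplicities. Then $q(i\cdot)\hat\psi(i\cdot)/G_0(i\cdot)$ is smooth and compactly supported. By~\eqref{eq:annih} the multiplier $G_0(i\cdot)$ annihilates $g$, and so $q(d/dt)(\psi*g)=0$. The vector $v_\psi=\int\psi(t)T_S(-t)v_0\,dt$ lies in the domain of every power of $S$, and $(\psi*g)(t)=\phi(T_S(t)v_\psi)$. As $\phi$ is arbitrary, $q(S)v_\psi=0$. Thus $v_\psi$ is a finite sum of generalized eigenvectors. When $\psi$ is replaced by $j\psi(j\cdot)$ and $j\to\infty$, these vectors converge to $v_0$. This proves (C3).

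Next let $\gw\in\Omega$ and $y\in Y$. Take an eigenvector $v_0$ for $i\gw$, $\tilde E=0$, and $\tilde F$ with $\tilde Fv_0=-y$. In the steady state the error is zero, the state of the plant has the form $e^{i\gw t}x$, its output is $e^{i\gw t}y$, and its input is $-e^{i\gw t}G_u(i\gw)y$. Since $G_u$ is bounded, (C4) follows.

Finally, let $\tau$ be a settling time, $f\in\mc E$ and $\norm y=1$. As above, we can arrange that $E=0$ and $Fv=fy$. For $x_{e0}=0$ we have $fy=(I-\F\F_c)e$, and hence
\[
\norm f_{L^2(0,\tau+1)}\le M\norm e_{L^2(0,\tau+1)}=M\norm e_{L^2(0,\tau)}\le M'\norm f_{L^2(0,\tau)}
\]
with constants independent of $f$. Thus $\tau\ge\tau_S$.
\end{proof}

\section{The Robust Controller with a Prescribed Decay Rate}
\label{sec:rate}

In this section we assume (C1)--(C4) and complete the proof of Theorem~\ref{thm:rate}. The first two conditions enter through the following lemma.

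\begin{lemma}\label{lem:open}
There are $\delta>\alpha$ and $M>0$ such that every trajectory on $[0,t]$ satisfies
\begin{equation}\label{eq:ioss}
e^{\delta t}\norm{x(t)}\le M\bigl(\norm{x(0)}+\norm\xi_{L^2_\delta(0,t)}\bigr).
\end{equation}
Moreover, for each $h>0$ and $x_0\in X$ there is a trajectory with $x(0)=x_0$, $u=0$ on $(0,h)$ and $\xi\in L^2_\delta(0,\infty;V)$.
\end{lemma}

\begin{proof}
Choose $\delta>\alpha$ so that $\kappa e^{\delta\tau}<1$ for the constants of both (C1) and (C2). Since $\Psi x(0)=y-\F u$, condition (C2) gives $\norm{x(\tau)}\le\kappa\norm{x(0)}+M\norm\xi_{L^2(0,\tau)}$. The numbers $a_j=e^{\delta j\tau}\norm{x(j\tau)}$ therefore satisfy
\[
a_{j+1}\le\kappa e^{\delta\tau}a_j+M\norm\xi_{L^2_\delta(j\tau,(j+1)\tau)}.
\]
Summing a geometric series gives~\eqref{eq:ioss} for $t=j\tau$, and~\eqref{eq:wp} extends it to all $t$. For the second claim, use the zero input on $(0,h)$ and then apply (C1) repeatedly. On the $j$th interval of length $\tau$ the $L^2$-norm of the signal is at most $M\kappa^{j-1}\norm{x_0}$.
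\end{proof}

Fix $h>0$ and exponents $\alpha<\beta<\gamma<\delta$. We build the controller in four steps. The properties needed along the way are established in Theorem~\ref{thm:constr}.

\step1 We choose an estimator $L$ and an open-loop control $Q$. By~\eqref{eq:ioss} and time invariance, trajectories starting from rest satisfy $\norm{x(0)}\le M\norm{\xi_{[0]}}_{L^2_\delta}$. Extend the map $\xi_{[0]}\mapsto x(0)$ by continuity, and by zero on the orthogonal complement of its domain. This gives $L\in\Lin(L^2_\delta(-\infty,0;V),X)$ such that
\begin{equation}\label{eq:L}
x(t)=L\xi_{[t]},\quad t\in\R,\qquad\text{for all trajectories starting from rest.}
\end{equation}
Let $\mc A(x_0)$ be the set of signals in $L^2_\delta(0,\infty;V)$ of trajectories with $x(0)=x_0$ and $u=0$ on $(0,h)$. It is a nonempty closed affine subspace parallel to $\mc A(0)$. Let $Qx_0$ be its unique element orthogonal to $\mc A(0)$. Then $Q$ is linear and closed, so $Q\in\Lin(X,L^2_\delta(0,\infty;V))$. Note that $\Theta Q=\Psi$.

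\step2 We measure how far a function is from being a signal of the plant. Let $\mc X$ be the space of functions $\xi=(y,u):\R\to V$ that belong to $L^2_\beta(-\infty,b;V)$ for every $b$, with the topology given by these seminorms. For $\xi\in\mc X$ and $t\in\R$, run the plant on $[t-h,t]$ from the state $L\xi_{[t-h]}$ with input $u$. Denote the resulting state and output by $x^p$ and $y^p$. The \emph{residual} of $\xi$ is $\lambda(t)=(d(t),\eta(t))$, where
\[
d(t)=L\xi_{[t]}-x^p(t),\qquad \eta(t)=(y-y^p)(t+\cdot)\big|_{(-h,0)}.
\]
It takes values in $X_r=X\times L^2(-h,0;Y)$, and $\lambda(t)$ is a fixed bounded linear function of $\xi_{[t]}\in L^2_\delta(-\infty,0;V)$.

\step3 We assign a response to each value of the residual. This is where the internal model enters. Let $H$ be the closed subspace of $L^2_\delta(0,\infty;V)$ formed by the signals of trajectories with $x(0)=0$, and define
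\[
N(s)\in\Lin(H,Y),\qquad N(s)a=\pi_Y\hat a(s).
\]
The function $N$ is bounded and analytic for $\re s>-\gamma$. By part (i) of Theorem~\ref{thm:constr}, Lemma~\ref{lem:interp} applies to $N$ and yields a function $R$. We also write $R$ for the operator from $L^2_\gamma(-h,\infty;Y)$ to $L^2_\gamma(h,\infty;H)$ that multiplies Laplace transforms by $R(s)$. It is bounded by the Paley--Wiener theorem.

By Lemma~\ref{lem:super}, the formula $Jf=\int\sigma_t\bigl(f(t)\bigr)\,dt$ defines a bounded operator from $L^2_\gamma(h,\infty;H)$ to $L^2_\gamma(h,\infty;V)$, and $\pi_Y\widehat{Jf}=N\hat f$. Since $\Theta$ annihilates $H$ and commutes with shifts, $\Theta J=0$. We define $\Gamma\in\Lin(X_r,L^2_\gamma(-h,\infty;V))$ by
\begin{equation}\label{eq:Gamma}
\Gamma(d,\eta)=(\eta,0)+Qd-JRg,\qquad g=\eta+\pi_YQd .
\end{equation}
The Laplace transform of $\pi_Y\Gamma(d,\eta)$ is $(I-NR)\hat g$. Consequently
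\begin{subequations}\label{eq:Gprop}
\begin{gather}
\Gamma(d,\eta)=(\eta,0)\ \text{ on }(-\infty,0),\qquad \pi_U\Gamma(d,\eta)=0\ \text{ on }(-\infty,h),\label{eq:Ga}\\
\Theta\Gamma(d,\eta)=\eta+\Psi d,\label{eq:Gb}\\
\pi_Y\Gamma(d,\eta)\sim0 .\label{eq:Gc}
\end{gather}
\end{subequations}

\step4 For $\xi\in\mc X$ with residual $\lambda$ we set
\begin{equation}\label{eq:Pi}
\Pi\xi=\frac1h\int_\R\sigma_t\Gamma\lambda(t)\,dt .
\end{equation}
The state space of the controller is
\[
Z=\{\,z\in L^2_\beta(-\infty,0;V)\mid \Pi z=z\text{ on }(-\infty,0)\,\}.
\]
Given $z_0\in Z$ and an input $e$, let $\xi$ be equal to $z_0$ on $(-\infty,0)$ and to $(e,u)$ on $(0,\infty)$. The output and the state of the controller are defined by
\begin{equation}\label{eq:law}
u=\pi_U\Pi\xi\ \text{ on }(0,\infty),\qquad z(t)=\xi_{[t]}.
\end{equation}

\begin{theorem}\label{thm:constr}
Under \textup{(C1)--(C4)}, Steps $1^\circ$--$4^\circ$ produce a solution of the robust output regulation problem with rate $\alpha$. More precisely, the following hold.
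\begin{itemize}
\item[\textup{(i)}] The operators $N(i\gw)$, $\gw\in\Omega$, have uniformly bounded right inverses.
\item[\textup{(ii)}] $\Pi$ is a causal shift-invariant projection on $\mc X$, and it is bounded on $L^2_\beta(\R;V)$. Its kernel is the set $\mc B$ of those $\xi\in\mc X$ for which $(t\mapsto L\xi_{[t]},\xi)$ is a trajectory.
\item[\textup{(iii)}] The equations~\eqref{eq:law} define a regular system of the form~\eqref{eq:contr} on the Hilbert space $Z$, and their solutions satisfy $\Pi\xi=\xi$. The closed loop with any well-posed plant is well-posed.
\item[\textup{(iv)}] The nominal closed loop satisfies $\norm{T_e(t)}\le Me^{-\beta t}$.
\item[\textup{(v)}] For each perturbation in $\mc O$ with an exponentially stable closed loop, $\pi_Y\Xi=0$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (i). Given $\gw\in\Omega$ and $y\in Y$, take $x$ and $u$ from (C4). Applying~\eqref{eq:ioss} to this trajectory with a fixed large $t$ shows that $\norm x\le M\norm y$, uniformly in $\gw$. The function $\xi=\mathbf 1_{(0,\infty)}e^{i\gw\cdot}(y,u)-Qx$ is the signal of a trajectory with zero initial state. The same is then true of
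\begin{equation}\label{eq:a}
a=\frac1h\bigl(\xi-e^{i\gw h}\sigma_h\xi\bigr)
=\frac1h\bigl(\mathbf 1_{(0,h)}e^{i\gw\cdot}(y,u)-Qx+e^{i\gw h}\sigma_hQx\bigr).
\end{equation}
Hence $a\in H$ and $\norm a\le M\norm y$. The Laplace transforms of the last two terms cancel at $i\gw$, so $N(i\gw)a=y$. The pseudoinverses of the operators $N(i\gw)$ are thus right inverses of norm at most $M$.

To prove (ii), note that Fubini's theorem gives
\[
\norm\lambda^2_{L^2_\beta(\R)}\le M\int_\R e^{2\beta t}\int_{-\infty}^te^{2\delta(r-t)}\norm{\xi(r)}^2\,dr\,dt
=\frac{M}{2(\delta-\beta)}\norm\xi^2_{L^2_\beta(\R)}.
\]
By Lemma~\ref{lem:super}, $\Pi$ is bounded on $L^2_\beta(\R;V)$. It clearly commutes with shifts. Only the values $t<b+h$ contribute to~\eqref{eq:Pi} on $(-\infty,b)$, so $\Pi$ is also well defined and continuous on $\mc X$.

Suppose $\xi=0$ on $(-\infty,b)$. Then $\lambda(t)=0$ for $t\le b$. For $b<t<b+h$ the run in Step $2^\circ$ starts from the zero state, and so $\sigma_t\eta(t)$ vanishes on $(-\infty,b)$. For $t\ge b+h$ this is trivially true. Thus~\eqref{eq:Ga} implies
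\begin{equation}\label{eq:causal}
\Pi\xi=0\ \text{ on }(-\infty,b),\qquad \pi_U\Pi\xi=0\ \text{ on }(-\infty,b+h).
\end{equation}

The residual of an element of $\mc B$ is zero, so $\Pi\mc B=\{0\}$. To finish (ii) it suffices to show that $(I-\Pi)\mc X\subset\mc B$. First let $\xi=(y,u)$ vanish near $-\infty$, say on $(-\infty,0)$. Let $x_u$ be the state produced from rest by $u$, and put
\[
x_d(t)=L\xi_{[t]}-x_u(t),\qquad \psi(t)=\sigma_t\Psi x_d(t)\in L^2_{\rm loc}(\R;Y).
\]
By linearity of the plant,
\[
d(t)=x_d(t)-T(h)x_d(t-h),\qquad \sigma_t\eta(t)=\mathbf 1_{(t-h,t)}\bigl(\Theta\xi-\psi(t-h)\bigr).
\]
We also have $\sigma_t\Psi T(h)x_d(t-h)=\mathbf 1_{(t,\infty)}\psi(t-h)$. Together with~\eqref{eq:Gb} this yields
\begin{equation}\label{eq:tele}
\Theta\sigma_t\Gamma\lambda(t)=\mathbf 1_{(t-h,t)}\Theta\xi+\psi(t)-\psi(t-h).
\end{equation}
Fix $b>0$, restrict these functions to $(-\infty,b)$, and integrate over $t$. The restriction of $\psi(t)$ is continuous in $t$ and is zero unless $0<t<b$. The integrals of the last two terms in~\eqref{eq:tele} therefore cancel, and the first term gives $h\Theta\xi$. Since $\Theta$ is causal and bounded on $L^2(0,b;V)$, it commutes with the integral. Hence $\Theta\Pi\xi=\Theta\xi$. So $\xi-\Pi\xi$ is the signal of a trajectory starting from rest, and it belongs to $\mc B$ by~\eqref{eq:L}. Functions vanishing near $-\infty$ are dense in $\mc X$, and $\mc B$ is closed because the operators in~\eqref{eq:wp} and $L$ are continuous. Part (ii) follows.

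We next prove (iii). The space $Z$ is closed by (ii). By~\eqref{eq:causal}, the right-hand side of the equation for $u$ in~\eqref{eq:law} depends, on $(jh,(j+1)h)$, only on the restriction of $\xi$ to $(-\infty,jh)$. The equation thus has a unique solution, obtained step by step, and
\[
\norm u_{L^2(0,t)}\le M_t\bigl(\norm{z_0}+\norm e_{L^2(0,t)}\bigr).
\]
The function $\chi=\xi-\Pi\xi$ belongs to $\mc B$. It vanishes on $(-\infty,0)$ because $z_0\in Z$. The corresponding trajectory of the plant therefore has the state $L\chi_{[0]}=0$ at time zero, and its input is zero by~\eqref{eq:law}. Hence $\chi=0$. So $\Pi\xi=\xi$, and $z(t)\in Z$ for all $t\ge0$.

The state $z(t)$ is continuous in $t$ and depends boundedly on $z_0$ and $e|_{(0,t)}$. By uniqueness and shift invariance, restarting~\eqref{eq:law} from $z(t)$ reproduces the shifted solution. These are the defining properties of a well-posed system. By~\eqref{eq:causal} the operator $\sigma_{-h}\F_c$ is causal. Thus $\norm{P_c(s)}\le Me^{-h\re s}$ for large $\re s$, and the controller has the form~\eqref{eq:contr}. For the input-output map $\tilde\F$ of any well-posed plant, $\tilde\F\F_c$ is nilpotent on each $L^2(0,t;Y)$. The closed loop is therefore well-posed.

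For (iv), let $v=0$ and let $\xi$ be as in~\eqref{eq:law}, so that $e=y$. Let $\xi^0$ be equal to $z_0$ on $(-\infty,0)$ and to $Qx_0$ on $(0,\infty)$. Then $\xi-\xi^0$ is the signal of a trajectory starting from rest. Hence $\xi=\Pi\xi=\Pi\xi^0$, and
\[
\norm\xi_{L^2_\beta(\R)}\le M(\norm{x_0}+\norm{z_0}).
\]
Now $\norm{z(t)}\le e^{-\beta t}\norm\xi_{L^2_\beta(\R)}$. The bound for $x(t)$ follows from~\eqref{eq:ioss}, because $\norm\xi_{L^2_\delta(0,t)}\le e^{(\delta-\beta)t}\norm\xi_{L^2_\beta(\R)}$.

It remains to prove (v). Consider the steady state from Lemma~\ref{lem:steady} for the perturbed plant, and put $\xi=\Xi v_0$. This solution exists on all of $\R$, so the state of the controller at time $t$ agrees with $\xi_{[t]}$ on every interval $(-b,0)$. Thus $\xi_{[t]}\in Z$ for all $t$, which means that $\xi\in\mc X$ and $\Pi\xi=\xi$.

Suppose $(S-i\gw)^{n}v_0=0$, where $\gw\in\Omega$ and $n=n(\gw)$. From $\Xi T_S(t)=\sigma_{-t}\Xi$ we get $(d/dt-i\gw)^n\xi=0$ in the sense of distributions. So $\xi$ is $e^{i\gw t}$ times a polynomial of degree less than $n$. Its residual then has the form $\lambda(t)=\sum_{l<n}t^le^{i\gw t}\lambda_l$ with $\lambda_l\in X_r$. By~\eqref{eq:Pi} and~\eqref{eq:Gc},
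\[
(\pi_Y\xi)(t)=(\pi_Y\Pi\xi)(t)=\frac1h\sum_{l<n}\int_\R(t-r)^le^{i\gw(t-r)}(\pi_Y\Gamma\lambda_l)(r)\,dr=0 .
\]
Such vectors $v_0$ span a dense subspace of $W$, and $\Xi$ is continuous. This proves (v).

Properties (a)--(c) now follow from (iii)--(v) and~\eqref{eq:error}, with any $\alpha'\in(\alpha,\beta)$ in (b).
\end{proof}

\section{The Robust Controller with a Finite Settling Time}
\label{sec:time}

Here we complete the proof of Theorem~\ref{thm:time}. Assume (C3), (C4) and $\tau_c,\tau_o<\infty$. Then (C1) and (C2) hold with $\alpha=0$ and $\kappa=0$, where the bound on $u$ comes from the open mapping theorem. By Lemma~\ref{lem:compress}, $\tau_S<\infty$. Given $\tau>\tau_c+\tau_o+\tau_S$, choose $\tau_1>\tau_c$, $\tau_2>\tau_o$, $\tau_3>\tau_S$ and $h>0$ with
\[
\tau_1+\tau_2+\tau_3+4h\le\tau .
\]
We repeat the construction of Section~\ref{sec:rate} with the following changes.

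\step1 By final state observability, every trajectory on $[-\tau_2,0]$ satisfies $\norm{x(0)}\le M\norm\xi_{L^2(-\tau_2,0)}$. We can therefore choose $L$ so that it depends only on the restriction of its argument to $(-\tau_2,0)$ and returns $x(0)$ for all these trajectories. In the definition of $\mc A(x_0)$ we also require $\xi=0$ on $(h+\tau_1,\infty)$. The set remains nonempty by null controllability.

\step2 The residual is defined as before.

\step3 In the definition of $H$ we also require the signals to vanish on $(2h+\tau_1,\infty)$. The function~\eqref{eq:a} belongs to this smaller space, so part (i) of Theorem~\ref{thm:constr} still holds. Now $N$ has finite memory in the sense of Lemma~\ref{lem:interp}, and hence so does $R$. The function $g$ in~\eqref{eq:Gamma} is supported in $[-h,h+\tau_1]$. Thus $Rg$ is supported in a fixed bounded interval $[h,b]$. After a shift, Lemma~\ref{lem:compress} gives a bounded operator $\mc C:L^2(h,b;H)\to L^2(h,h+\tau_3;H)$ with $\mc Cf\sim f$. In~\eqref{eq:Gamma} we replace $JRg$ by $J\mc CRg$. Since $N$ is analytic, the properties~\eqref{eq:Gprop} are preserved. In addition, $\Gamma(d,\eta)$ now vanishes on $(3h+\tau_1+\tau_3,\infty)$.

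\step4 We define $\Pi$, $Z$ and the system~\eqref{eq:law} as before. We then discard the remote past by passing to the quotient $Z/Z_0$, where
\[
Z_0=\{\,z\in Z\mid z=0\text{ on }(-\tau,0)\,\}.
\]

\begin{theorem}
Under the assumptions of this section,~\eqref{eq:law} induces a regular controller of the form~\eqref{eq:contr} on the Hilbert space $Z/Z_0$. It solves the robust output regulation problem with settling time $\tau$, and $T_e(2\tau)=0$ for the nominal plant.
\end{theorem}

\begin{proof}
The proofs of (ii)--(v) in Theorem~\ref{thm:constr} use only~\eqref{eq:L}, $\Theta Q=\Psi$,~\eqref{eq:Gprop} and boundedness as properties of $L$, $Q$ and $\Gamma$. They therefore apply to the modified controller on $Z$.

Suppose $\xi\in\mc X$ agrees on $(b,\infty)$ with the signal of a trajectory on $[b,\infty)$. Then $L\xi_{[t]}$ is the state of this trajectory for $t\ge b+\tau_2$, and so $\lambda(t)=0$ for $t\ge b+\tau_2+h$. The bound on the support of $\Gamma$ gives
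\begin{equation}\label{eq:dead}
\Pi\xi=0\quad\text{on }(b+\tau,\infty).
\end{equation}

Apply this to $z\in Z_0$, with $b=-\tau$ and the zero trajectory. We find that $\Pi z=z$ on all of $\R$. So with zero input the initial state $z$ produces zero output, and the state stays in the closed subspace $Z_0$. The system thus passes to $Z/Z_0$. The quotient has the same inputs and outputs as the original system, and the same transfer function.

For the nominal plant and $v=0$, the identity $\xi=\Pi\xi$ and~\eqref{eq:dead} with $b=0$ show that $\xi=0$ on $(\tau,\infty)$. Consequently $x(t)=0$ for $t\ge\tau+\tau_2$, and $z(t)\in Z_0$ for $t\ge2\tau$. Thus $T_e(2\tau)=0$ on $X\times Z/Z_0$. For arbitrary $E$, $F$ and $v_0$, formula~\eqref{eq:error} and $\pi_Y\Xi=0$ show that $e=0$ on $(\tau,\infty)$.

Finally, suppose the quotient controller stabilizes a perturbed plant exponentially. Then there is $\eps\in(0,\beta)$ such that, for $v=0$, both $e^{\eps t}\norm{x(t)}$ and $\norm{(e,u)}_{L^2_\eps(0,\infty)}$ are bounded by $M(\norm{x_0}+\norm{z_0})$. For the controller on $Z$ we have
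\[
\norm{z(t)}\le e^{-\beta t}\norm{z_0}+e^{-\eps t}\norm{(e,u)}_{L^2_\eps(0,\infty)}.
\]
So that closed loop is exponentially stable too. The two loops have the same errors, and (c) follows from part (v) of Theorem~\ref{thm:constr}.
\end{proof}

\section{Robust Control of a Wave Equation and a Delay System}
\label{sec:ex}

\subsection{An Unstable Wave Equation}

Let $0<q<1$. On $0<\zeta<1$ we consider
\[
\theta_{tt}=\theta_{\zeta\zeta},\qquad \theta_\zeta(0,t)=-q\theta_t(0,t),\qquad \theta_\zeta(1,t)=u(t),\qquad y(t)=\theta_t(0,t),
\]
with state $(\theta_t,\theta_\zeta)\in L^2(0,1)^2$. The wave $\theta_+=\theta_t+\theta_\zeta$ travels to the left and $\theta_-=\theta_t-\theta_\zeta$ travels to the right, with
\[
\theta_+(0,t)=(1-q)y(t),\qquad \theta_-(0,t)=(1+q)y(t),\qquad \theta_+(1,t)=\theta_-(1,t)+2u(t).
\]
These relations show that the system is well-posed. The input $u=-\theta_-(1,\cdot)/2$ brings the state to zero at time $2$. For $u=0$ the output on $(0,2)$ reproduces the initial values of $\theta_\pm$ up to a constant factor. Hence $\tau_c,\tau_o\le2$. The transfer function is
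\[
P(s)=\frac1{\sinh s-q\cosh s}.
\]
It has the unstable poles $s_k=\operatorname{artanh}q+i\pi k$, $k\in\Z$. Since $i\R\subset\rho(A)$ and $\abs{P(i\gw)^{-1}}\le1$, condition (C4) holds for every $\Omega$. So for this plant the problem is solvable exactly for the exosystems that satisfy (C3), and then with every settling time greater than $4+\tau_S$.

For instance, let $W$ be the product of the spaces of continuous functions with periods $1$ and $\sqrt2$, and let $T_S(t)$ act by translation. The set $\Omega=2\pi\Z\cup\sqrt2\pi\Z$ has no uniform gap, but (C3) holds. Each $f\in\mc E$ satisfies $(I-\sigma_1)(I-\sigma_{\sqrt2})f=0$, and so $\tau_S\le1+\sqrt2$. For any $\tau>5+\sqrt2$, a single robust controller thus makes the nominal plant track all sums of two such periodic functions exactly after time $\tau$.

\begin{remark}\label{rem:bounded}
No controller~\eqref{eq:contr} with bounded $\mc G_2$ stabilizes this plant exponentially. Its transfer function would belong to $H^2$ of some right half-plane. Hence $G=(1-PP_c)^{-1}$ would satisfy $G(s+i\pi k)\to1$ as $k\to\infty$ for large $\re s$. Stability makes $G$ and $GP$ bounded on $\re s>0$. Vitali's theorem then gives $G(s_k)\to1$, whereas the boundedness of $GP$ forces $G(s_k)=0$.

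We also recall that (c) concerns only perturbations that preserve stability. For plants such as this one, small delays in the loop need not do so~\cite{LRW}.
\end{remark}

\subsection{Sharpness of the Settling Time}

Let $a,p>0$, and consider the plant
\[
\dot x_1(t)=x_1(t)+u(t-a),\qquad y(t)=2x_1(t)+u(t-a)
\]
on $X=\C\times L^2(-a,0)$, where the second component stores the past input. Let $W$ be the space of continuous $p$-periodic functions with the translation group, and let $E=0$ and $\yref(t)=v_0(t)$. Then (C3) holds and $\tau_S\le p$. Condition (C4) holds because $P(s)=e^{-as}(s+1)/(s-1)$ has modulus one on $i\R\subset\rho(A)$. For every $\eps>0$, an input supported in $(0,\eps)$ can bring the state to zero at time $a+\eps$. For $u=0$ and $t>a$ the state is $(y(t)/2,0)$. Hence $\tau_c,\tau_o\le a$.

We show that no controller has a settling time less than $2a+p$. Let $0<\eps<p$ and $b=a+p-\eps$. Choose $\yref\in W$ such that $\yref(t)=2e^t$ on $[a,b]$ and $\abs{\yref}\le2e^b$ everywhere. On $[0,a]$ solve $\dot x_1=-x_1+\yref$ with $x_1(a)=e^a$. As the initial state of the plant take $x_1(0)$ and the stored input $u(t-a)=\yref(t)-2x_1(t)$, $0<t<a$. Let $z_0=0$. Then $e=0$ and $u=0$ solve the closed-loop equations on $(0,b)$, and the solution is unique. Because of the delay, $y(t)=2e^t$ on $(a,a+b)$. Thus $e(t)\ne0$ on $(b,a+b)$, and $a+b=2a+p-\eps$.

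Together with Theorem~\ref{thm:time} this shows that $\tau_c=\tau_o=a$ and $\tau_S=p$, and that the infimum of the settling times is exactly $\tau_c+\tau_o+\tau_S$. The same argument with $b=a$ and $\yref=2e^a$ proves sharpness for constant reference signals.

\appendix
\section{Appendix}

\begin{lemma}\label{lem:super}
Let $X_0$ be a Banach space, $a\in\R$, $0<\mu<\nu$, and $\Gamma_0\in\Lin(X_0,L^2_\nu(a,\infty;V))$. For $f\in L^2_\mu(\R;X_0)$ the integral $g=\int_\R\sigma_t\Gamma_0f(t)\,dt$ converges absolutely in $L^2(I;V)$ for every bounded interval $I$, and $\norm g_{L^2_\mu(\R)}\le M\norm f_{L^2_\mu(\R)}$. If $f$ vanishes near $-\infty$ and $\re s>-\mu$, then $\hat g(s)$ is the value at $s$ of the Laplace transform of $\Gamma_0\hat f(s)$.
\end{lemma}

\begin{proof}
Put $k(r)=e^{-(\nu-\mu)r}\mathbf 1_{(a-1,\infty)}(r)$. For $j\in\Z$ we have
\[
\norm{\sigma_t\Gamma_0f(t)}_{L^2_\mu(j,j+1)}\le\norm{\Gamma_0}\,k(j-t)\,e^{\mu t}\norm{f(t)}.
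\]
This gives the convergence. The Cauchy--Schwarz inequality yields
\[
\norm g^2_{L^2_\mu(\R)}\le\norm{\Gamma_0}^2\norm k_{L^1}\Bigl(\sup_{t\in\R}\sum_{j\in\Z}k(j-t)\Bigr)\norm f^2_{L^2_\mu(\R)}.
\]
The last claim follows from Fubini's theorem.
\end{proof}

We say that an operator-valued function $R$ has \emph{finite memory} if it is entire and $\norm{R(s)}\le M\max\{1,e^{-\ell\re s}\}$ on $\C$ for some $\ell\ge0$. This property is preserved by sums and products. By the Paley--Wiener theorem, multiplication of Laplace transforms by such a function maps $L^2(a,b)$ boundedly into $L^2(a,b+\ell)$ for Hilbert space valued functions.

\begin{lemma}\label{lem:interp}
Assume \textup{(C3)}. Let $h,\gamma>0$, let $H$ and $Y$ be Hilbert spaces, and let $N$ be a bounded analytic $\Lin(H,Y)$-valued function on $\re s>-\gamma$. Suppose the operators $N(i\gw)$, $\gw\in\Omega$, have uniformly bounded right inverses. Then there is an analytic $\Lin(Y,H)$-valued function $R$ such that $e^{2hs}R(s)$ is bounded on $\re s>-\gamma$ and $I-NR$ vanishes to order at least $n(\gw)$ at each $i\gw\in i\Omega$. If $N$ has finite memory, then $R$ can be chosen with finite memory.
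\end{lemma}

\begin{proof}
Take $\varphi\in C_c^\infty(2h,3h)$ with $\int\varphi=1$. Integration by parts gives
\begin{equation}\label{eq:phi}
\abs{\hat\varphi(s)}\le M_0(1+\abs s)^{-2}\max\{e^{-2h\re s},e^{-3h\re s}\},\qquad s\in\C.
\end{equation}
Choose $\Delta>0$ with $2M_0\sum_{j\ge1}(1+j\Delta)^{-2}\le1/2$. List $\Omega$ in nondecreasing order, repeating each $\gw$ exactly $n(\gw)$ times, and split the list according to the residue of the index modulo $m$. By (C3), for large $m$ the entries within each of the resulting sets $\Omega_1,\dots,\Omega_m$ are at least $\Delta$ apart. Each $\gw\in\Omega$ then lies in exactly $n(\gw)$ of these sets.

For $c\in\ell^\infty(\Omega_j;\Lin(Y,H))$ define
\[
R_j(s)=\sum_{\gw\in\Omega_j}\hat\varphi(s-i\gw)c_\gw .
\]
By~\eqref{eq:phi}, $R_j$ has finite memory and $e^{2hs}R_j(s)$ is bounded on $\re s>-\gamma$. By the choice of $\Delta$, the map $c\mapsto(R_j(i\gw))_{\gw\in\Omega_j}$ differs from the identity by an operator of norm at most $1/2$. It is thus invertible, and we can choose $c$ so that $N(i\gw)R_j(i\gw)=I$ for all $\gw\in\Omega_j$. Set
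\[
R=\sum_{j=1}^mR_j(I-NR_{j+1})\cdots(I-NR_m).
\]
Then $I-NR=(I-NR_1)\cdots(I-NR_m)$, and at least $n(\gw)$ of these factors vanish at $i\gw$. The remaining claims can be read off from the formula for $R$.
\end{proof}

\begin{lemma}\label{lem:compress}
If \textup{(C3)} holds, then $\tau_S<\infty$. For $\tau>\tau_S$, $b>0$ and any Hilbert space $H$ there is $\mc C\in\Lin(L^2(0,b;H),L^2(0,\tau;H))$ such that $\mc Cg\sim g$ for all $g$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:interp} with $H=Y=\C$, $N=1$ and $h=1/2$. For some $\ell>0$ this gives a bounded operator $R:L^2(0,1)\to L^2(1,1+\ell)$ with $Rg\sim g$. For $f\in\mc E$ we thus have $\int g\overline f=\int(Rg)\overline f$, and duality gives $\norm f_{L^2(0,1)}\le\norm R\norm f_{L^2(1,1+\ell)}$. The space $\mc E$ is invariant under $f\mapsto\overline{f(1+\ell-\cdot)}$. Hence $\norm f_{L^2(\ell,\ell+1)}\le\norm R\norm f_{L^2(0,\ell)}$, and $\tau_S\le\ell$.

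Now let $\tau>\tau_S$. The inequality defining $\tau_S$ holds for some $\tau'\le\tau$. Applying it to successive translates of $f$ gives $\norm f_{L^2(0,b)}\le M\norm f_{L^2(0,\tau)}$ on $\mc E$. So the map $f|_{(0,\tau)}\mapsto f|_{(0,b)}$, $f\in\mc E$, extends to a bounded operator $\mc J:L^2(0,\tau)\to L^2(0,b)$. Its adjoint satisfies $\int(\mc J^*g)\overline f=\int g\overline f$ for all $f\in\mc E$. We take $\mc C=\mc J^*\otimes I_H$.
\end{proof}

\end{document}
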